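# Detecting a Functional Variance Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** A functional variance process gives each subject a random log-variance trajectory. We ask how much these trajectories must vary before the data can distinguish them from a single variance function. There are $n$ subjects, each observed at $m$ independent random times from a known regular design. Signals are $\alpha$-Hölder, log-variances are $\beta$-Hölder, and their joint law is otherwise arbitrary. The errors are conditionally independent, with bounded fourth moments and otherwise unrestricted shapes. For $m\ge4$ we construct a test that succeeds once the sum of the eigenvalues of the variance process exceeds a constant multiple of

$$n^{-1}+(nm^2)^{-2\beta/(4\beta+1)}+(nm^4)^{-2/\kappa},\qquad \kappa=4+\frac1\alpha+\frac1{\max(\beta,2\alpha)}.$$

This order is minimax optimal for every regular design if $\beta\le2\alpha$, and for the least favorable regular design otherwise. For $m\le3$ some alternatives cannot be detected at any sample size. With Gaussian errors two observations per subject suffice, and we find the optimal order for $\alpha\le1$ and $\beta\ge1/4$. We also find it for a common equispaced grid, for all $\alpha$ and $\beta$.

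KEY WORDS: Detection boundary; Functional data analysis; Minimax testing; Sparse design; Variance function.

## 1. INTRODUCTION

In the nonparametric regression model

$$Y_j=g(t_j)+\sigma(t_j)\varepsilon_j,$$

the noise level is described by a fixed variance function $\sigma^2$. Its estimation, and the effect of not knowing $g$, were studied by Müller and Stadtmüller (1987), Hall and Carroll (1989), Wang, Brown, Cai, and Levine (2008), and Shen, Gao, Witten, and Han (2020).

For samples of curves, Müller, Stadtmüller, and Yao (2006) replaced $\log\sigma^2$ by a smooth random process, the functional variance process. They estimated its covariance and principal components from log squared residuals. Their theory requires the number $m$ of observations per curve to diverge. For $n$ twice differentiable curves, their error bound for the covariance is at best of order $m^{-1/3}+n^{-1/4}$.

Behind this proposal lies the question of whether the variance process is random at all. Residual variance curves always differ between subjects. They may do so because the noise levels differ, because the errors have heavy tails, or because some signals have more unresolved detail than others. Only the first explanation calls for a variance process.

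Subject-specific variances have been modeled parametrically (Lin, Raz, and Harlow 1997; Hedeker, Mermelstein, and Demirtas 2008). The closest nonparametric testing result known to us is that of Kotekal and Kundu (2025). They test constancy of the variance function of one curve on a grid, and obtain the squared separation rate $m^{-4\alpha}+m^{-4\beta/(4\beta+1)}+m^{-2\beta}$ for $\beta<1/2$. In our problem the variance function is unknown under the null hypothesis, and every subject brings a new unknown signal. When $m$ is bounded, none of these signals can be estimated consistently.

We determine minimax detection boundaries for this problem, from sparse to dense sampling, in the ranges stated in the abstract. Section 2 gives the model and Section 3 the test. The theorems are in Section 4, followed by examples in Section 5 and open cases in Section 6. Procedures, assumptions, and proofs are collected in the Appendixes.

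## 2. MODEL AND TESTING PROBLEM

The observations are $(T_{ij},X_{ij})$, where

$$X_{ij}=S_i(T_{ij})+\sigma_i(T_{ij})\varepsilon_{ij},\qquad \sigma_i^2=e^{V_i},\qquad i\le n,\ j\le m. \tag{1}$$

Subjects are independent and identically distributed, and $n\ge2$ throughout. The signal $S_i$ is $\alpha$-Hölder and the log-variance $V_i$ is $\beta$-Hölder on $[0,1]$, with $\alpha,\beta>0$. They may depend on each other in any way.

The times are drawn independently from a design $\pi$. We require $\pi$ to be *regular*, a condition met by every density bounded above and away from zero. Given the subject and the times, the errors are independent, with mean 0, variance 1, and bounded fourth moment. Their shape may vary with subject and time, as in the regression models of Aronow and Lopatto (2026) and Dobriban, Mukherjee, Robins, and Wang (2026). The precise conditions, which involve one constant $L$, are (A1)–(A3) in Appendix B.

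Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\pi)$. The size of the variance process, in the population and in the sample, is

$$\tau=E\|V-EV\|^2,\qquad \tau_n=\frac1{n-1}\sum_{i=1}^n\|V_i-\bar V\|^2.$$

Thus $\tau$ is the sum of the eigenvalues of its covariance operator. The variance function model is the hypothesis $H_0:\tau=0$. Define

$$R(\rho)=\inf_{\Phi}\Big\{\sup_{\tau=0}E\Phi+\sup_{\tau\ge\rho}E(1-\Phi)\Big\},$$

where $\Phi$ ranges over all tests and an empty supremum is zero.

A rate $\rho_{n,m}$ is *attainable* if for each $\eta\in(0,1)$ there is a $C$ with $R(C\rho_{n,m})\le\eta$. It is a *lower bound* if for each $\eta$ there is a $c>0$ with $R(c\rho_{n,m})\ge1-\eta$. If it is both, it is the *detection boundary*. All constants depend only on $\alpha,\beta,L,\eta$.

## 3. CONSTRUCTION OF THE TEST

With $\kappa$ as in the abstract, put

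$$u_{n,m}=(nm^2)^{-2\beta/(4\beta+1)}+(nm^4)^{-2/\kappa},\qquad r_{n,m}=n^{-1}+u_{n,m}. \tag{2}$$

Let $J,D\ge0$ be the smallest integers with $2^{-2\beta J}\le u_{n,m}$ and $2^{-4\alpha D}\le u_{n,m}$. Let $P_k$ be the projection onto piecewise polynomials on dyadic intervals of length $2^{-k}$. Put $\Delta_0=P_0$ and $\Delta_k=P_k-P_{k-1}$, and let $\Psi_k$ be the orthonormal basis of the range of $\Delta_k$ described in Appendix A.

The test uses the identity $\sigma_i^2=Q_i-S_i^2$, where $Q_i$ is the conditional second moment of an observation.

1. Take four disjoint groups $A,B,A',B'$ of $\lfloor m/4\rfloor$ observation indices.

2. For each subject and group, compute
$$\hat S^A_{ik}=\sum_{\psi\in\Psi_k}\Big\{\frac1{|A|}\sum_{j\in A}X_{ij}\psi(T_{ij})\Big\}\psi .$$
Define $\hat Q^A_{ik}$ in the same way from $X_{ij}^2$.

3. With $\mathcal I=\{(k,l):3\max(k,l)+4\min(k,l)\le7D\}$, set
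$$Y_i=\sum_{k\le J}\hat Q^A_{ik}-P_J\sum_{(k,l)\in\mathcal I}\hat S^A_{ik}\hat S^B_{il}. \tag{3}$$
Compute $Y_i'$ likewise from $A'$ and $B'$.

4. Reject $H_0$ for large values of
$$\mathcal T=\frac1{n-1}\sum_{i=1}^n\langle Y_i-\bar Y,\;Y_i'-\bar Y'\rangle. \tag{4}$$

For bounded $m$, the variance of $Y_i$ diverges as $n$ grows. Its conditional bias nevertheless tends to zero, and averaging over subjects removes the noise. The slope $3/4$ in $\mathcal I$ lies strictly between $1/2$ and $1$. This makes both the bias and the variance geometrically summable over scales, so no logarithm is lost.

The debiasing is in the tradition of Bickel and Ritov (1988) and of the truncated higher-order influence functions of Robins, Li, Tchetgen Tchetgen, and van der Vaart (2008).

## 4. DETECTION BOUNDARIES

**Theorem 1.** Assume (A1)–(A3), with $\pi$ known and $m\ge4$. For all $\alpha,\beta>0$, the rate $r_{n,m}$ is attained by the test that rejects when $\mathcal T>C_1u_{n,m}$, for a suitable $C_1$. Conditionally on the sampled subjects, this test has power at least $1-\eta$ whenever $\tau_n\ge C_2u_{n,m}$.

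A smooth design need not be known.

**Corollary 1.** Assume (A1) and (A2), with $n,m\ge4$. If $\pi$ has an unknown density in $\mathcal H^{\max(\alpha,1)}(L)$ that is at least $1/L$, then $r_{n,m}$ remains attainable.

**Theorem 2.** Assume (A1)–(A3).

(a) If $m\le3$, there is a $c>0$ such that $R(c)=1$ for every $n$ and every regular design.

(b) If $m\ge4$ and $\beta\le2\alpha$, then $r_{n,m}$ is the detection boundary for every regular design.

(c) If $m\ge4$ and $\beta>2\alpha$, then $r_{n,m}$ is the detection boundary for suitable regular designs $\pi_{n,m}$. The rate $n^{-1}+(nm^2)^{-2\beta/(4\beta+1)}$ is a lower bound for every regular design.

The designs $\pi_{n,m}$ have small gaps, a device taken from Shen et al. (2020).

Tests of variances that rely on normality also respond to kurtosis (Box 1953). If normality is known to hold, this response carries information. Put

$$v_{n,m}=(nm)^{-1/2}+(nm^2)^{-4\alpha/(8\alpha+1)}.$$

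**Theorem 3.** Assume (A1)–(A3), with standard Gaussian errors, $\pi$ known, and $m\ge2$. For all $\alpha,\beta>0$ and every regular design,

$$n^{-1}+\min(u_{n,m},v_{n,m}) \tag{5}$$

is a lower bound. If $\alpha\le1$ and $\beta\ge1/4$, it is the detection boundary.

Suppose that $m\ge4$ and $u_{n,m}=O(v_{n,m})$. Theorems 1 and 3 then show that $r_{n,m}$ is the boundary for all $\alpha,\beta$ and every regular design. This holds for any class of errors that satisfies (A2) and includes the Gaussian case, such as identically distributed errors of unknown law.

The last theorem treats a common grid. Here $\tau$ is defined with Lebesgue measure.

**Theorem 4.** Assume (A1) and (A2), with $T_{ij}=j/m$. For all $\alpha,\beta>0$, the detection boundary is

$$n^{-1}+(nm^2)^{-2\beta/(4\beta+1)}+m^{-2\beta}+m^{-4\alpha}.$$

## 5. ILLUSTRATIONS

The three terms of $r_{n,m}$ have different sources. The first arises because heterogeneity may be confined to subjects too rare to be sampled. The second is present even when the signals are known. The third is the cost of the unknown signals. In its lower bound, information first appears when one subject has two pairs of close observations.

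For $\alpha=\beta=2$, the smoothness considered by Müller et al. (2006), Theorem 2(b) gives the following boundaries under random sampling.

| Observations per subject | Boundary for $\tau$ |
|---|---|
| $m\le3$ | $1$ |
| $4\le m\lesssim n^{1/34}$ | $(nm^4)^{-8/19}$ |
| $n^{1/34}\lesssim m\lesssim n^{5/8}$ | $(nm^2)^{-4/9}$ |
| $m\gtrsim n^{5/8}$ | $n^{-1}$ |

By Theorem 3, normality cannot improve these orders once $m\gtrsim n^{1/7}$. With four observations per subject, random times give the boundary $n^{-8/19}$, whereas the boundary on a common grid does not tend to zero.

In sparse designs normality can help. For $\alpha=\beta=1$ and fixed $m\ge4$, it changes the boundary from $n^{-4/11}$ to $n^{-4/9}$.

## 6. CONCLUDING REMARKS

A variance process can be detected even when no individual trajectory can be recovered. Some cases with $v_{n,m}\ll u_{n,m}$ remain open. They concern a prescribed design with $\beta>2\alpha$, Gaussian errors with $\alpha>1$ or $\beta<1/4$, and identically distributed errors of unknown law. In particular, the proof of Theorem 2(a) uses error shapes that differ between subjects. Our tests require $\alpha,\beta,L$, and we have not addressed data-driven calibration.

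## APPENDIX A: DETAILS OF THE PROCEDURES

**Bases.** Let $d=\lceil\max(\alpha,\beta)\rceil$. Let $\mathcal P_k\subset L^2(\pi)$ consist of the functions that are polynomials of degree less than $d$ on each dyadic interval of level $k$, that is, of length $2^{-k}$. Then $P_k$ is the orthogonal projection onto $\mathcal P_k$.

As in Alpert (1993), choose each $\psi\in\Psi_k$ to be supported on one interval of level $(k-1)_+$. There are at most $d$ such functions per interval. For $k\ge1$ they are orthogonal to constants.

**Gaussian errors.** Choose $J,D$ as in Section 3, with $v_{n,m}$ in place of $u_{n,m}$. Put $w(s,t)=1/\pi(I)$ if $s,t$ lie in the same level-$D$ interval $I$ of positive mass, and $w(s,t)=0$ otherwise. The probability measure $\mu=w\cdot(\pi\otimes\pi)$ has marginals $\pi$.

For disjoint groups $A,B$ of $\lfloor m/2\rfloor$ indices, define

$$U_{ip}(f)=\frac1{|A||B|}\sum_{j\in A,\,j'\in B}(wf)(T_{ij},T_{ij'})\,(X_{ij}-X_{ij'})^p .$$

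Let $\mathcal E=\{f(s)+f(t):f\in\mathcal P_J\}\subset L^2(\mu)$. Define $\hat g_i\in\mathcal E$ by $\langle\hat g_i,f\rangle_\mu=U_{i2}(f)/2$ for all $f\in\mathcal E$. Let $\hat g^{(1)},\hat g^{(2)}$ be its averages over two disjoint sets of $\lfloor n/2\rfloor$ subjects. The statistic is

$$\mathcal T_G=\frac1{12n}\sum_{i=1}^nU_{i4}(1)-\langle\hat g^{(1)},\hat g^{(2)}\rangle_\mu .$$

**Common grid.** Split the grid into blocks $B$ of $d+1$ consecutive points $t_{B,0},\dots,t_{B,d}$. Let $e_0,\dots,e_d$ be the coefficients of the $d$th difference, scaled so that $\sum e_p^2=1$. Put

$$Z_{iB}=\Big(\sum_pe_pX_{i,B,p}\Big)^2,\qquad \ell_B(q)=\sum_pe_p^2\,q(t_{B,p}).$$

On each level-$J$ interval, let $Y_i$ be the polynomial $q$ of degree less than $d$ minimizing $\sum_B\{Z_{iB}-\ell_B(q)\}^2$ over the even-numbered blocks in that interval. Define $Y_i'$ from the odd-numbered blocks, and use (4).

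## APPENDIX B: ASSUMPTIONS AND NOTATION

Fix $L\ge3$. The class $\mathcal H^\gamma(L)$ consists of the functions whose derivatives of orders $0,\dots,\lceil\gamma\rceil-1$ are bounded by $L$, the last being Hölder with exponent $\gamma-\lceil\gamma\rceil+1$ and constant $L$.

Subject $i$ has a latent variable $\Xi_i$ that determines $S_i$, $V_i$, and an error law for each time $t$. The $\Xi_i$ are independent and identically distributed. Write $\Xi=(\Xi_1,\dots,\Xi_n)$.

**(A1)** Almost surely, $S_i\in\mathcal H^\alpha(L)$ and $V_i\in\mathcal H^\beta(L)$.

**(A2)** Given $\Xi$ and the times, the errors are independent. The law of $\varepsilon_{ij}$ is determined by $(\Xi_i,T_{ij})$ and has mean 0, variance 1, and fourth moment at most $L$.

**(A3)** The $T_{ij}$ are independent draws from $\pi$, independent of $\Xi$. The design is regular: its density is at most $L$, and every dyadic interval $I$ satisfies either $\pi(I)=0$ or $\pi(I)\ge|I|/L$.

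We write $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, $\|\cdot\|_\infty$ for the norm of $L^\infty(\pi)$, and $d_H$ for Hellinger distance. Constants $c,C$ may change from line to line.

## APPENDIX C: PROOFS

Let $q\ne0$ be a polynomial of degree less than $d$, and let $I$ be dyadic with $\pi(I)>0$. By the Remez inequality, for $x<1$ the subset of $I$ where $|q|\le x\sup_I|q|$ has length at most $Cx^{1/d}|I|$. Taking $x$ small and using (A3) gives

$$\sup_Iq^2\le C|I|^{-1}\int_Iq^2\,d\pi. \tag{C.1}$$

Hence $\|\psi\|_\infty\le C2^{k/2}$ for $\psi\in\Psi_k$, and the $P_k$ are uniformly bounded on $L^\infty(\pi)$. Comparison with Taylor polynomials then yields

$$\|f-P_kf\|_\infty+\|\Delta_kf\|_\infty\le C2^{-\gamma k},\qquad f\in\mathcal H^\gamma(C),\quad\gamma\le d. \tag{C.2}$$

**Lemma C.1.** Under the conditions of Theorem 1, the estimator (3) satisfies

$$\|E(Y_i\mid\Xi)-\sigma_i^2\|\le C(2^{-\beta J}+2^{-2\alpha D}),$$

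$$\|\operatorname{cov}(Y_i\mid\Xi)\|_{HS}\le C\big(2^{J/2}m^{-1}+2^{D+\min(J,D)/2}m^{-2}\big).$$

*Proof.* Condition on $\Xi$ and omit $i$. Since $A$ and $B$ are disjoint,

$$EY=P_J\sigma^2+P_J\sum_{(k,l)\notin\mathcal I}\Delta_kS\,\Delta_lS .$$

By symmetry, consider $l=k+p$ with $p\ge0$. Outside $\mathcal I$ we have $k>D-3p/7$, so $k+l>2D+p/7$. Apply (C.2) and sum over $k$ and then $p$. The sum is at most $C2^{-2\alpha D}$ in norm. Since $\sigma^2\in\mathcal H^\beta(C)$, the first bound follows.

For $f\in L^2(\pi)$, put $g=P_Jf$ and define the symmetric kernel

$$H_g(s,t)=\sum_{(k,l)\in\mathcal I}\ \sum_{\psi\in\Psi_k,\,\psi'\in\Psi_l}\langle g,\psi\psi'\rangle\,\psi(s)\psi'(t).$$

Then $\langle Y,f\rangle$ is the average of $X_j^2g(T_j)$ over $A$, minus the average of $X_jX_{j'}H_g(T_j,T_{j'})$ over $A\times B$. Moreover,

$$\Big\|\int H_g(\cdot,t)S(t)\,\pi(dt)\Big\|=\Big\|\sum_l\sum_{k:(k,l)\in\mathcal I}\Delta_k(g\,\Delta_lS)\Big\|\le\|g\|\sum_l\|\Delta_lS\|_\infty\le C\|g\|,$$

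because each inner sum is an orthogonal projection of $g\,\Delta_lS$. The two-sample Hoeffding decomposition therefore gives

$$\operatorname{var}\langle Y,f\rangle\le C\big(m^{-1}\|g\|^2+m^{-2}\|H_g\|^2_{L^2(\pi\otimes\pi)}\big).$$

In the order of positive operators, this says that

$$\operatorname{cov}(Y)\le C\Big(m^{-1}P_J+m^{-2}\sum_{(k,l)\in\mathcal I}P_JG_{kl}P_J\Big),\qquad G_{kl}=\sum_{\psi\in\Psi_k,\,\psi'\in\Psi_l}(\psi\psi')\otimes(\psi\psi').$$

The Hilbert–Schmidt norm is monotone in this order, and $\|P_J\|_{HS}\le C2^{J/2}$.

Let $l\ge k$. Each interval of level $(l-1)_+$ supports at most $d^2$ nonzero products $\psi\psi'$, each with squared norm at most $C2^k$. So $G_{kl}$ has rank at most $C2^l$ and operator norm at most $C2^k$.

Suppose further that $l>k^*=\max(J,k)$. The support of $\psi'$ lies in a level-$k^*$ interval $I$, on which $g\psi$ is a polynomial. Since $\psi'$ is orthogonal to constants, Markov's inequality for derivatives of polynomials gives

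$$|\langle g,\psi\psi'\rangle|\le C\,2^{-l/2}\,2^{k^*-l}\,2^{k/2}\sup_I|g|.$$

There are at most $C2^{l-k^*}$ nonzero products in $I$. Summing squares and using (C.1) gives $\langle g,G_{kl}g\rangle\le C2^k4^{k^*-l}\|g\|^2$. Combining the rank and norm bounds, we obtain for all $l\ge k$

$$\|P_JG_{kl}P_J\|_{HS}\le C\,2^{k+\min(l,J)/2}\,4^{-(l-k^*)_+}. \tag{C.3}$$

We sum (C.3) over $\mathcal I$ in two ways. Summing over $l\ge k$ and then $k\le D$ gives $C2^{D+J/2}$. Alternatively, for $l=k+p$ in $\mathcal I$ we have $k\le D-3p/7$, so $k+l/2\le3D/2-p/7$. This gives $C2^{3D/2}$. The smaller of the two bounds proves the lemma. ∎

**Lemma C.2.** Assume (A1). Suppose that, given $\Xi$, the $2n$ variables $Y_i,Y_i'$ are independent. Suppose also that their means are within $b$ of $\sigma_i^2$ in norm, and that their covariance operators have Hilbert–Schmidt norm at most $\omega$. Let $\rho\ge b^2+\omega/\sqrt n$.

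For suitable constants, the test $\mathcal T>C_1\rho$ has level at most $\eta/2$. Its conditional power is at least $1-\eta/4$ when $\tau_n\ge C_2\rho$. Its power is at least $1-\eta/2$ when $\tau\ge C_3(\rho+n^{-1})$.

*Proof.* Let $s^2$ be defined like $\tau_n$, with $\sigma_i^2$ in place of $V_i$. Writing both as averages of squared pairwise distances shows that $s^2\ge e^{-2L}\tau_n$. Under $H_0$, $s=0$.

By the Cauchy–Schwarz inequality, $|E(\mathcal T\mid\Xi)-s^2|\le C(sb+b^2)$. Next write $\mathcal T=(n-1)^{-1}\sum_{i,i'}\Pi_{ii'}\langle Y_i,Y'_{i'}\rangle$, where $\Pi$ is the centering matrix, and expand about the conditional means. The linear terms have variance at most $C\omega(s^2+b^2)/n$. Since $\sum\Pi_{ii'}^2=n-1$, the bilinear term has variance at most $\omega^2/(n-1)$. Hence

$$E\{(\mathcal T-s^2)^2\mid\Xi\}\le C(s^2\rho+\rho^2),$$

and Chebyshev's inequality gives the first two claims.

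Finally, $\tau_n$ is a U-statistic with mean $\tau$ and a bounded nonnegative kernel. Thus $\operatorname{var}(\tau_n)\le C\tau/n$ and $P(\tau_n<\tau/2)\le C/(n\tau)$, which gives the third claim. ∎

### Proof of Theorem 1

Write $u=u_{n,m}$. Lemma C.1 gives $b^2\le Cu$ and

$$\frac{\omega^2}n\le C\Big\{\frac{u^{-1/(2\beta)}}{nm^2}+\frac{u^{2-\kappa/2}}{nm^4}\Big\}\le Cu^2,$$

by (2). Apply Lemma C.2. ∎

### Proof of Corollary 1

Identify designs with their densities. From the times of half the subjects, form a histogram with bin width of order $(nm)^{-1/3}$. Project it in $L^2[0,1]$ onto the closed convex set of permitted densities. The result $\hat\pi$ has mean integrated squared error at most $C(nm)^{-2/3}$. Also,

$$(nm)^{-2/3}\le(nm)^{-4\beta/(6\beta+1)}\le r_{n,m},$$

since the middle expression is a weighted geometric mean of $n^{-1}$ and $(nm^2)^{-2\beta/(4\beta+1)}$. So $z=\pi/\hat\pi\in\mathcal H^\alpha(C)$ satisfies $\|z-1\|^2\le Cr_{n,m}$ with probability at least $1-\eta/4$.

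Condition on $\hat\pi$ and apply the procedure to the remaining subjects, using $\hat\pi$ as the design. The proof of Lemma C.1 holds with $zS,zQ$ in place of $S,Q$, and the variance bounds change only by constants. Since $\|zQ-z^2S^2-\sigma^2\|\le C\|z-1\|$, the squared bias is $O(r_{n,m})$. The norms of $L^2(\pi)$ and $L^2(\hat\pi)$ are equivalent, so Lemma C.2, with $\eta/2$ in place of $\eta$, completes the proof. ∎

The lower bounds use the mixture method of Ingster (see Ingster and Suslina 2003), in the following two forms.

**Lemma C.3.** (a) For $\xi\in\{-1,0,1\}$, let $\mathbb P_\xi=\bigotimes_K\mathbb P_{K,\xi}$ and $f_{K,\xi}=d\mathbb P_{K,\xi}/d\mathbb P_{K,0}-1$. Suppose that $f_{K,\pm1}^2\le A_K\le1$ and $(f_{K,1}+f_{K,-1})^2\le B_K$. Then

$$d_H^2\big(\tfrac12\mathbb P_1+\tfrac12\mathbb P_{-1},\mathbb P_0\big)\le C\Big(\sum_KB_K+\sum_{K\ne K'}A_KA_{K'}\Big).$$

(b) If instead $\mathbb P_\xi=N(0,\Sigma+\xi O)$, where all eigenvalues of $\Sigma$ are at least 1, then the same squared distance is at most $C\|O\|_{HS}^4$.

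*Proof.* Recall that $d_H^2\le\min(2,\chi^2)$.

(a) We may assume that $\sum_{K\ne K'}A_KA_{K'}\le1$, which implies $\sum A_K\le2$. For independent random signs $\xi,\xi'$,

$$\chi^2=E\prod_K(1+z_K)-1,\qquad z_K=\int f_{K,\xi}f_{K,\xi'}\,d\mathbb P_{K,0}.$$

Here $Ez_K\le B_K$ and $|z_K|\le A_K$. The terms with two or more factors total at most $e^2\sum_{K\ne K'}A_KA_{K'}$.

(b) We may assume that $\|O\|_{HS}\le1/2$. If $\lambda_j$ are the eigenvalues of $\Sigma^{-1/2}O\Sigma^{-1/2}$, Gaussian integration gives

$$\chi^2=\tfrac12\prod_j(1-\lambda_j^2)^{-1/2}+\tfrac12\prod_j(1+\lambda_j^2)^{-1/2}-1\le C\Big(\sum_j\lambda_j^2\Big)^2.\qquad∎$$

### Proof of Theorem 2

For each term of $r_{n,m}$ we give a null law and an alternative with $\tau$ of that order. Their total variation distance will tend to zero with a small constant $\theta$, uniformly in $n$ and $m$. This suffices, in view of Theorem 1.

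*The first term.* Take $S=0$ and Gaussian errors. Under the null, $V=0$. Under the alternative, $V=1$ with probability $\theta/n$ and $V=0$ otherwise. Then $\tau\ge\theta/(2n)$, and the total variation distance is at most $\theta$.

*Common construction.* Fix a smooth $\phi$ supported in $(0,1)$, with $0\le\phi\le1$ and $\phi=1$ on a set of length at least $1-1/(2L^2)$. Divide $[0,1]$ into cells $I$ of length $h$, and let $\phi_I$ be the copy of $\phi$ on $I$. Set

$$\sigma^2=1+a\sum_I\xi_I\phi_I^2. \tag{C.4}$$

Under the null, all $\xi_I=0$. Under the alternative, they are random signs, independent across cells and subjects. If $a\le ch^\beta$, then $\log\sigma^2\in\mathcal H^\beta(L)$. By (A3), $\pi(\phi_I=1)\ge\pi(I)/2$, so $\tau\ge ca^2$ under the alternative. Lengths are rounded down to powers of two.

For $s$ near 0 and $q$ near 1, let $F_{s,q}$ put mass $q/4\pm s/(2\sqrt2)$ at $\pm\sqrt2$ and mass $1-q/2$ at 0. (Aronow and Lopatto 2026 use discrete responses in a similar way.) This law is affine in $(s,q)$, and has mean $s$ and second moment $q$. Its density with respect to $F_{0,q}$ is $1+sx/q$, and its standardized fourth moment is near 2. Drawing the observation at $t$ from $F_{S(t),Q(t)}$, where $Q=S^2+\sigma^2$, therefore satisfies (A2).

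In each construction, different cells and subjects are independent given the times. We bound $d_H^2$ for one cell, sum over cells and subjects, and average over the times.

*The second term.* Put $u=(nm^2)^{-2\beta/(4\beta+1)}$, $h=u^{1/(2\beta)}$, $a=\theta\sqrt u$, and $S=0$. In a cell with $N$ observations, apply Lemma C.3(a) with one factor per observation. We can take $A_K=Ca^2$, and $B_K=0$ because $F_{0,q}$ is affine in $q$. The cell contributes at most $Ca^4N(N-1)$. The total is at most $Cna^4m^2h\le C\theta^4$.

*The third term.* Put

$$u=(nm^4)^{-2/\kappa},\qquad \delta=u^{1/(4\alpha)},\qquad h=\max\{u^{1/(2\beta)},\delta\},\qquad a=\theta\sqrt u,$$

so that $nu^2m^4\delta^2h\asymp1$. If $m\delta>1$, then $nm^2u^{2+1/(2\beta)}\le C$, and the second term dominates $u$ up to a constant. Assume therefore that $m\delta\le1$.

Divide the cells into subcells $K$ of length $\delta$, carrying independent random signs $\zeta_K$. Under both hypotheses, let

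$$S=\sum_I\{a(1-\xi_I)\}^{1/2}\phi_IW, \tag{C.5}$$

with $W$ chosen as follows.

- If $\beta\le2\alpha$, then $h=\delta$. Take $W=\zeta_K$ on $K$, with any regular design.
- If $\beta>2\alpha$, let $\pi_{n,m}$ be uniform on the left halves of the subcells. This design is regular. Take $W=\zeta_K$ on the left half of $K$, and interpolate smoothly across the gaps so that $|W^{(p)}|\le C_p\delta^{-p}$.

In both cases $|S^{(p)}|\le C_p\sqrt a\,\delta^{-p}$ and $\sqrt a\le C\sqrt\theta\,\delta^\alpha$. So $S\in\mathcal H^\alpha(L)$ for small $\theta$. At the observation times, $Q=1+a\sum_I\phi_I^2$, which does not depend on the $\xi_I$.

Consider a subcell $K\subset I$ with $N_K$ observations, and put $y_j=\phi_I(T_j)X_j/Q(T_j)$. Then $|y_j|\le\sqrt2$. After averaging over $\zeta_K$, the density of these observations given $\xi_I=\xi$, with respect to $\bigotimes_jF_{0,Q(T_j)}$, is

$$\sum_{p\ge0}\{a(1-\xi)\}^p\,\mathsf e_{2p}(y), \tag{C.6}$$

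where $\mathsf e_p$ is the elementary symmetric polynomial of degree $p$. The $p$th term is at most $(4aN_K^2)^p/(2p)!$ in absolute value, and it vanishes if $2p>N_K$. The terms with $p\le1$ are affine in $\xi$.

Suppose that $aN_K^2\le c_0$ for all $K\subset I$, where $c_0$ is a small absolute constant. Then (C.6) is at least $1/2$, and Lemma C.3(a) applies with

$$A_K=Ca^2N_K^4\,1\{N_K\ge2\},\qquad B_K=Ca^4N_K^8\,1\{N_K\ge4\}.$$

If instead some $aN_K^2>c_0$, then $N_K\ge4$ for small $\theta$, and $B_K$ is bounded away from zero. The bound of the lemma then holds trivially.

The counts are multinomial and $m\delta\le1$. Expanding in falling factorial moments gives

$$EB_K+E(A_KA_{K'})\le Ca^4(m\delta)^4,\qquad K\ne K'.$$

The total squared Hellinger distance is thus at most

$$Cnh^{-1}(h/\delta)^2a^4(m\delta)^4=Cna^4m^4\delta^2h\le C\theta^4.$$

This proves (b) and (c).

For (a), take $h=\delta=1$ and a fixed small $a$. If $m\le3$, then (C.6) is affine in $\xi$, so its average over $\xi=\pm1$ equals its value at 0. The data have the same law under the null and under an alternative with $\tau\ge ca^2$. ∎

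### Proof of Theorem 3

*Lower bound.* The term $n^{-1}$ was obtained above with Gaussian errors. Put

$$\rho=\min(u_{n,m},v_{n,m},1),\qquad a=\theta\sqrt\rho,\qquad h_0=\rho^{1/(2\beta)},\qquad\delta=\rho^{1/(4\alpha)},\qquad h_1=\max(h_0,\delta).$$

Let $M_1=\min(m,m^2\delta)$ and $M_2=\min(m^2h_0,m^4\delta^2h_1)$. The definitions of the rates give

$$n\rho^2(M_1+M_2)\le C. \tag{C.7}$$

If $m\delta>1$, use (C.4) with $h=h_0$ and $S=0$. By Lemma C.3(b), a cell with $N$ observations contributes at most $Ca^4N^2$. The total is at most $Cna^4(m+m^2h_0)\le C\theta^4$, by (C.7).

If $m\delta\le1$, use (C.4) and (C.5) with $h=h_1$. In each cell, take an independent copy of

$$W(t)=\sum_k\zeta_k\,\chi(t/\delta-k),$$

where $\chi$ is smooth, supported in $(-1,1)$, and satisfies $\sum_k\chi(\cdot-k)^2=1$.

First let the $\zeta_k$ be standard normal. Given the times and $\xi_I$, the observations in $I$ are Gaussian with covariance $\Sigma+\xi_IO$, as in Lemma C.3(b). The diagonal of $O$ vanishes, because the changes in signal variance and noise variance cancel. Thus $\|O\|_{HS}^2\le a^2N_*$, where $N_*$ counts ordered pairs of distinct observations in $I$ at distance at most $2\delta$. Sorting pairs of pairs by their overlap gives

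$$EN_*^2\le C(m^2\delta h_1+m^3\delta^2h_1+m^4\delta^2h_1^2).$$

The total squared Hellinger distance is at most $Cna^4(m^2\delta+m^4\delta^2h_1)$. Here $m^2\delta=M_1$. The term $m^4\delta^2h_1$ equals $M_2$ if $h_0\ge\delta$, and is at most $M_1$ otherwise. By (C.7), the total is at most $C\theta^4$.

To satisfy (A1), we use moment matching as in Wang et al. (2008). Replace each $\zeta_k$ by the bounded variable given by $q$-point Gauss–Hermite quadrature, which has the same first $2q-1$ moments.

Make the replacements one at a time, conditioning on the times and all other latent variables. One coefficient shifts a Gaussian vector along a direction of squared standardized length at most $CaN_k$, where $N_k$ counts the observations under its bump. Taylor's formula for the normal density in $L^1$ bounds the change in total variation by $C_q(aN_k)^q$.

There are $O(n/\delta)$ coefficients, and $EN_k^q\le C_qm\delta$. So the total change under either hypothesis is at most $C_qnma^q$. Since $\rho\le C(nm)^{-c}$, this is at most $C\theta^q$ for a fixed, sufficiently large $q$. For small $\theta$, (A1) now holds.

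*Upper bound.* For $m\ge4$, Theorem 1 gives the rate $n^{-1}+u_{n,m}$. For $m=2,3$ we have $v_{n,m}\le Cu_{n,m}$. It therefore suffices to show that $\mathcal T_G$ attains $n^{-1}+v$, where $v=v_{n,m}$.

Put

$$\vartheta_i(s,t)=S_i(s)-S_i(t),\qquad g_i(s,t)=\tfrac12\{\sigma_i^2(s)+\sigma_i^2(t)+\vartheta_i^2(s,t)\},\qquad \Gamma=E\|g_i-Eg_i\|_\mu^2 .$$

Since $\alpha\le1$, we have $\vartheta_i^4\le Cv$ $\mu$-almost everywhere. The kernel $w$ is positive semidefinite, so $\|f(s)+f(t)\|_\mu^2\ge2\|f\|^2$ for all $f\in L^2(\pi)$. It follows that

$$\sqrt\Gamma\ge c\sqrt\tau-C\sqrt v,\qquad\text{and}\qquad\Gamma\le Cv\ \text{ under }H_0. \tag{C.8}$$

The conditional mean of $\hat g_i$ is the projection of $g_i$ onto $\mathcal E$. The formula for the fourth moment of a normal variable gives

$$E\{U_{i4}(1)/12\mid\Xi\}=\|g_i\|_\mu^2-\tfrac16\int\vartheta_i^4\,d\mu .$$

By (C.2), the squared distance of $Eg_i$ from $\mathcal E$ is at most $Cv$. Hence $E\mathcal T_G=\Gamma+O(v)$.

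Let $\nu=m^{-1}+2^Dm^{-2}$, so that $\nu/n\le Cv^2$. We have $w\le L2^D$ and $\int w(s,t)\,\pi(dt)=1$ for $\pi$-almost every $s$. The Hoeffding decomposition and Jensen's inequality therefore give

$$\operatorname{var}\{U_{ip}(f)\mid\Xi\}\le C\nu\|f\|_\mu^2,\qquad p=2,4.$$

Since $g_i$ is bounded, $\operatorname{var}U_{i4}(1)\le C(\nu+\Gamma+v^2)$. The covariance of $\hat g_i$ is the sum of an operator of norm at most $C\nu$ and a positive operator of trace at most $\Gamma$. Both act on a space of dimension at most $d2^J$. Thus

$$\operatorname{var}(\mathcal T_G)\le C\Big(\frac{\nu+\Gamma+v^2}n+\frac{2^J\nu^2+\Gamma^2}{n^2}\Big)\le C\Big(v^2+\frac\Gamma n\Big).$$

The last step uses $2^J\le Cv^{-2}$, which holds because $\beta\ge1/4$. By (C.8) and Chebyshev's inequality, the test $\mathcal T_G>C_1(v+n^{-1})$ attains the stated rate. ∎

### Proof of Theorem 4

*Upper bound.* For bounded $m$ the assertion is trivial, since $\tau\le L^2$. Otherwise choose $2^{-J}\asymp(nm^2)^{-1/(4\beta+1)}+m^{-1}$, with $m2^{-J}$ larger than a suitable constant.

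Given $\Xi$, the $Z_{iB}$ are independent, with bounded variances and means $\ell_B(\sigma_i^2)+O(m^{-2\alpha})$. On each level-$J$ interval $I$, Riemann sum approximation gives $\sum_B\ell_B(q)^2\asymp m\int_Iq^2$ for polynomials $q$ of degree less than $d$. This holds for the even blocks and for the odd blocks.

The least squares fits therefore have bias at most $C(2^{-\beta J}+m^{-2\alpha})$ and covariance at most $CP_J/m$. Apply Lemma C.2 with $\omega=C2^{J/2}/m$.

*Lower bound.* The first two constructions in the proof of Theorem 2 carry over, because $N(N-1)\le Cm^2h^2$ on a grid.

For the term $m^{-2\beta}$, use (C.4) with $S=0$, cells of length exactly $1/m$, and $a=\theta m^{-\beta}$. The perturbation vanishes at every grid point.

For the term $m^{-4\alpha}$, put $a=\theta m^{-2\alpha}$ and give each subject a random sign $\xi$. Under the alternative, let $S=0$ and $\sigma^2=1+a(1-\xi)$. Under the null, let $\sigma^2=1$, and let $S$ smoothly interpolate the values $\zeta_j\{a(1-\xi)\}^{1/2}$ at $j/m$, where the $\zeta_j$ are independent random signs. Both models satisfy (A1).

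Draw the observations from $F_{S,Q}$. This law is affine in its mean, so averaging over the $\zeta_j$ makes the two laws of the data equal. Under the alternative, $\tau\ge ca^2$. ∎
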